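# The Rate of Convergence of the p-Cone Sequential Relaxation Procedure for 0-1 Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen introduced a lift-and-project procedure based on $p$-order cones and proved that its iterates converge to the convex hull of 0-1 solutions. They left open how fast the convergence is and whether it is finite. We prove an error bound, valid for any choice of cones and lifted variables, that decays geometrically in the number of times every variable has been lifted. When all $n$ variables are lifted at each iteration, we determine the worst-case number of iterations needed for $\ell_1$-accuracy $\varepsilon$, up to absolute constant factors and for all $p\in[1,\infty]$ at once. Here $n\ge16$, $\varepsilon$ is at most $1/n$ and below an absolute constant, and the worst case is over feasible instances whose relaxation has distance at least $\varepsilon$ from every infeasible 0-1 point. For fixed finite $p$, the number is $\Theta(n^{1+2/\max\{p,2\}}\log(1/\varepsilon))$. The lower bound comes from a single knapsack constraint and persists when symmetry and semidefiniteness are enforced. On this constraint, with all variables lifted, convergence is not finite for any $n\ge2$ and any finite $p$.

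**Keywords:** Integer programming, lift-and-project, second-order cone programming, cone programming, rate of convergence

## 1 Introduction

Let $P\subseteq[0,1]^n$ be a compact convex set, and consider the 0-1 program

$$\min\{c^Tx : x\in F\},\qquad F:=P\cap\{0,1\}^n. \tag{1}$$

Sequential relaxation methods approach $P^{01}:=\mathrm{Conv}(F)$ by applying a lift-and-project operator repeatedly, starting from $P$. The operators of Lovász and Schrijver (1991) and Balas et al. (1993) reach $P^{01}$ within $n$ iterations. Cook and Dash (2001) and Goemans and Tunçel (2001) showed that $n$ iterations can be necessary, even for the semidefinite operator. For general quadratic constraints, Kojima and Tunçel (2000) proved asymptotic convergence of related methods, whose iteration counts were later bounded by Kojima and Takeda (2001).

Burer and Chen (2009) replaced the cube in the Lovász-Schrijver construction by a circumscribed $p$-norm ball on a subset $\mathcal J$ of the variables. Their main theorem states that the iterates converge to $P^{01}$ whenever every variable is lifted infinitely often (Theorem 4.0.2; we refer throughout to their manuscript of June 2008). The theorem gives no rate, and they expected one to be hard to obtain. They also suspected that infinitely many iterations are needed in general, and they gave an example in which $n$ do not suffice. We know of no later progress on either question.

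In this paper, we settle both. We first prove an explicit error bound for every sequence of cones and index sets (Theorem 4.1.1). It contains the theorem of Burer and Chen, as well as the $n$-step convergence of the two classical procedures.

We then show that the bound is of the right order when $\mathcal J=[n]$. Define

$$\kappa(n,p):=-\log\left(1-n^{-2/\max\{p,2\}}\right),\qquad \kappa(n,\infty):=\infty. \tag{2}$$

Consider feasible instances in which $P$ has $\ell_1$-distance at least $\varepsilon$ from each infeasible 0-1 point. For $n\ge16$ and $\varepsilon\le\min\{1/n,\varepsilon_0\}$, where $\varepsilon_0$ is an absolute constant, the worst-case number of iterations needed to come within $\varepsilon$ of $P^{01}$ is

$$\Theta\left(n+\frac{n}{\kappa(n,p)}\log\frac1\varepsilon\right)$$

(Theorem 4.3.1). The implied constants do not depend on $n$, $p$ or $\varepsilon$. The formula has four regimes.

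| Range of $p$ | Order of the worst-case number of iterations |
|---|---|
| $1\le p\le2$ | $n^2\log(1/\varepsilon)$ |
| $2\le p\le4\log n$ | $n^{1+2/p}\log(1/\varepsilon)$ |
| $4\log n\le p<\infty$ | $n+n\log(1/\varepsilon)/\log(p/\log n)$ |
| $p=\infty$ | $n$ |

The lower bound holds even with symmetry and semidefiniteness constraints in the lifted space. It is attained by the knapsack polytope

$$P_n:=\{x\in[0,1]^n : e^Tx\le\lfloor n/2\rfloor+1/2\}. \tag{3}$$

The paper is organized as follows. Section 2 recalls the procedure, gives a primal description of it, and relates our methods to earlier work. Section 3 bounds the progress of one iteration from both sides. Section 4 derives the convergence theorems. It ends with a planar example, which shows that convergence is not finite for $n\ge2$, $p<\infty$ and $\mathcal J=[n]$, and that some distance assumption is necessary. Section 5 concludes, and the appendix contains two technical proofs.

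### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, and $e_j$ for the unit vectors. The subvector of $x$ and the rows of $X$ indexed by $\mathcal J$ are $x_{\mathcal J}$ and $X_{\mathcal J\cdot}$. The notation $X\succeq0$ includes symmetry. The exponent conjugate to $p$ is $q$. Logarithms are natural, and $1/\infty=0$. All random vectors take finitely many values.

If $F\ne\emptyset$ and $P^{01}\subseteq S\subseteq P$ with $S$ compact, the *error* of $S$ is
$$\mathrm{err}(S):=\max_{x\in S}\ \min_{x'\in P^{01}}\|x-x'\|_1.$$
The *margin* $\delta(P)$ is the largest $\delta\le1$ such that $\|x-f\|_1\ge\delta$ for all $x\in P$ and $f\in\{0,1\}^n\setminus F$. It is positive by compactness. If $P=\{x\in[0,1]^n:Ax\le b\}$ with $A,b$ integer and all $|A_{ij}|\le A_{\max}$, where $A_{\max}\ge1$, then $\delta(P)\ge1/A_{\max}$. Also $\delta(P_n)\ge1/2$.

## 2 Relaxation Procedure and Comparisons

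### 2.1 Relaxation procedure

Write $P=\{x:a_i^Tx\le b_i\ \forall\, i\in\mathcal I\}$, where $\mathcal I$ may be infinite. Fix $p\in[1,\infty]$ and $\emptyset\ne\mathcal J\subseteq[n]$. Burer and Chen define $N_{(p,\mathcal J)}(P)$ as the set of $x$ for which some $X\in\Re^{n\times n}$ satisfies $\mathrm{diag}(X)=x$ and

$$\left\|b_ix_{\mathcal J}-X_{\mathcal J\cdot}a_i-\tfrac12(b_i-a_i^Tx)e\right\|_p\le\tfrac12|\mathcal J|^{1/p}(b_i-a_i^Tx)\qquad\forall\, i\in\mathcal I. \tag{4}$$

Requiring also $X-xx^T\succeq0$ gives a stronger operator $N^+_{(p,\mathcal J)}$. Both sets are convex, being projections of convex sets. Our upper bounds are proved for $N$ and our lower bounds for $N^+$, so each applies to both.

### 2.2 A primal description

It is convenient to center the cube. Put
$$y=2x-e,\qquad Q=2P-e,\qquad D=4(X-xx^T),\qquad v_j(y)=1-y_j^2.$$
Let $M$ and $M^+$ denote the operators $N$ and $N^+$ in these coordinates. The inequality $a_i^Tx\le b_i$ becomes $\alpha_i^Ty\le\beta_i$ with $\alpha_i=a_i/2$ and the same slack $s_i=\beta_i-\alpha_i^Ty$. The lifted constraints become $\mathrm{diag}(D)=v(y)$ and

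$$\|s_iy_{\mathcal J}-D_{\mathcal J\cdot}\alpha_i\|_p\le|\mathcal J|^{1/p}s_i\qquad\forall\, i\in\mathcal I. \tag{5}$$

Define the set of multipliers
$$W(p,\mathcal J):=\{w\in\Re^n: w_j=0\ \ \forall\, j\notin\mathcal J,\ \ \|w\|_q\le|\mathcal J|^{-1/p}\}.$$

**Proposition 2.2.1.** *A pair $(y,D)$ satisfies (5) if and only if $y\in Q$ and, for every $w\in W(p,\mathcal J)$, there is $z\in Q$ with*
$$(1+w^Ty)(z-y)=D^Tw. \tag{6}$$

*Proof.* By duality of norms, (5) is equivalent to
$$(1+w^Ty)s_i-\alpha_i^TD^Tw\ge0\qquad\forall\, i\in\mathcal I,\ w\in W(p,\mathcal J). \tag{7}$$
The case $w=0$ says that $y\in Q$. For such $y$, Hölder's inequality gives $1+w^Ty\ge0$. If $1+w^Ty>0$, then (7) says that $y+D^Tw/(1+w^Ty)\in Q$. If $1+w^Ty=0$, it says that $D^Tw$ is a recession direction of $Q$, that is, $D^Tw=0$. ∎

Thus the operators do not depend on the description of $P$, and they are monotone in $P$. They get stronger as $p$ grows, because $W(p,\mathcal J)$ grows with $p$. Taking $D=0$ at integer points gives $P^{01}\subseteq N^+(P)\subseteq N(P)\subseteq P$.

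The sets $N(P)$ and $N^+(P)$ are also compact. Indeed, (6) with $w=e_j/|\mathcal J|$ bounds the rows of $D$ indexed by $\mathcal J$. The remaining off-diagonal entries can be set to zero for $N$, and are bounded by semidefiniteness for $N^+$.

We will pass between dimensions with the following fact.

**Lemma 2.2.1.** *Let $P'\subseteq[0,1]^{n-1}$ be compact and convex, let $t\in\{0,1\}$, and suppose $P'\times\{t\}\subseteq P$. Then $N^+_{(p,[n-1])}(P')\times\{t\}\subseteq N^+_{(p,[n])}(P)$.*

*Proof.* Pad $D$ with a zero row and column. Each inequality for $P$ restricts to a valid inequality for $P'$ with the same slack $s_i$, and (5) holds for the restricted inequality. After padding, the vector in (5) has one more entry, equal to $\pm s_i$. So its $p$-norm is at most $n^{1/p}s_i$. ∎

### 2.3 Comparison with existing approaches

Burer and Chen observed that $|\mathcal J|=1$ gives the operator of Balas et al. (1993), and that $N^+_{(\infty,[n])}$ is the semidefinite operator of Lovász and Schrijver (1991). In these cases, $w=\pm e_j$ is allowed in (6), and the resulting points have $z_j=\pm1$. Proposition 2.2.1 extends this familiar description, using the dual form of (4) given by Burer and Chen. For $p<\infty$ and $|\mathcal J|\ge2$, only a fraction of $\pm e_j$ is allowed, and the variable is rounded only partly.

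We measure this partial rounding by $\sqrt{1-y_j^2}$. This is the Bhattacharyya potential from channel polarization (Arıkan, 2009). Square-root potentials were used for random walks in the cube by Chattopadhyay et al. (2019).

Our lower bound follows the usual plan of exhibiting nested sets that the operator cannot cross quickly, as in Cook and Dash (2001) and Goemans and Tunçel (2001). Knapsack constraints with a fractional right-hand side are a standard hard case for semidefinite methods (Grigoriev, 2001). Those results concern procedures that stop after $O(n)$ steps. Here the sets must be followed for arbitrarily many iterations, and we build them from a truncated logarithmic barrier. Our lifted matrices use a formula from survey sampling due to Brewer (1963) and Durbin (1967).

## 3 Contraction, Extreme Points, and the Progress of One Iteration

This section has two main results. Proposition 3.1.1 shows that one iteration always makes a definite amount of progress. Proposition 3.4.1 shows that, on certain sets, it makes little more.

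### 3.1 Contraction

**Proposition 3.1.1.** *Let $y\in M_{(p,\mathcal J)}(Q)$ and $u\in W(p,\mathcal J)$. There is a random vector $Z$ with values in $Q$ such that $\mathbb EZ=y$ and*
$$\mathbb E\sqrt{1-Z_j^2}\le\sqrt{1-u_j^2}\,\sqrt{1-y_j^2}\qquad\forall\, j\in[n].$$

*Proof.* Let $D$ be a lifted matrix for $y$. For $\sigma\in\{\pm1\}^n$, the vector $w^\sigma=(\sigma_ju_j)_j$ lies in $W(p,\mathcal J)$. Let $\lambda_\sigma=1+y^Tw^\sigma\ge0$, and let $z^\sigma\in Q$ satisfy (6), so that
$$\lambda_\sigma z^\sigma=\lambda_\sigma y+D^Tw^\sigma.$$
The vectors $w^\sigma$ average to zero. Hence taking $Z=z^\sigma$ with probability $2^{-n}\lambda_\sigma$ defines a random vector with mean $y$.

Fix $j$ and $s\in\{\pm1\}$, and average over the $\sigma$ with $\sigma_j=s$. The average of $\lambda_\sigma$ is $1+su_jy_j$. Since $D_{jj}=1-y_j^2$, the average of $\lambda_\sigma z_j^\sigma$ is $y_j+su_j$. So the two nonnegative quantities $\lambda_\sigma(1\pm z_j^\sigma)$ have averages $(1\pm y_j)(1\pm su_j)$. By Cauchy-Schwarz, the average of $\lambda_\sigma\sqrt{1-(z^\sigma_j)^2}$ is at most $\sqrt{(1-y_j^2)(1-u_j^2)}$. Averaging over $s$ completes the proof. ∎

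### 3.2 A family of sets and its extreme points

For the rest of Section 3, $n\ge16$ is even and $\mathcal J=[n]$. Put $h(y)=e^Ty$. In centered coordinates, $P_n$ is the part of $[-1,1]^n$ where $h\le1$, and its integer hull is
$$H:=\{y\in[-1,1]^n:h(y)\le0\}.$$

Fix $L\ge6$ and let $\eta=\exp(-L)\le1/400$. For $y\in[-1,1]^n$ with $h(y)\ge0$, define

$$\Psi(y):=\log\left(1+\frac{h(y)}{\eta^3}\right)+\frac{100}{n}\sum_{j=1}^n\ell_j(y),\qquad \ell_j(y):=\log\frac{1+\eta}{v_j(y)+\eta}\ge0.$$

For $0\le t\le L$, define the compact sets
$$S_t:=\{y\in[-1,1]^n:h(y)\ge0,\ \Psi(y)\le t\},\qquad H_t:=\mathrm{Conv}(H\cup S_t).$$
Both terms of $\Psi$ are nonnegative, so every $y\in S_t$ satisfies

$$h(y)+\eta^3\le\eta^2,\qquad\sum_j\ell_j(y)\le nL/100. \tag{8}$$

In particular, $H_t\subseteq2P_n-e$.

The set $S_t$ may contain points at which the $p$-cone constraints are strong. The next lemma shows that, after taking the convex hull, we need only handle points well inside the ball.

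**Lemma 3.2.1.** *Let $y\notin H$ be an extreme point of $H_t$. Then $y\in S_t$ and $\|y\|_2^2\le n/10$.*

*Proof.* Extreme points of $H_t$ lie in $H\cup S_t$, so $y\in S_t$ and $h:=h(y)>0$. Put $\omega_j=\eta/(v_j+\eta)$ and $L'=\log(1+1/\eta)>L$. Then $\omega_j=\exp(\ell_j-L')$ with $\ell_j\in[0,L']$. Convexity of the exponential gives $\omega_j\le\eta+\ell_j/L$. By (8),
$$\sum_j\omega_j\le\frac n{400}+\frac n{100}=\frac n{80}.$$
Since $v_j\ge\eta(1-\omega_j)$, we have $V:=\sum_jv_j\ge\eta n/2\ge6h$. Define
$$\mu=\frac{\sum_jv_jy_j+6h}{V}\in[-2,2],\qquad d_j=\frac{v_j(y_j-\mu)}6.$$
Then $|d_j|\le v_j/2\le1-|y_j|$ and $e^Td=-h$. Thus $y+d\in H$. Also, for $s\in[0,1]$, the point $y-sd$ lies in the cube and has $h(y-sd)=(1+s)h$.

If $\Psi(y-sd)$ had negative derivative at $s=0$, then $y-sd\in S_t$ for small $s>0$. This would place $y$ strictly between two points of $H_t$. Therefore
$$0\le\frac{h}{h+\eta^3}-\frac{100}{3n}\sum_j(1-\omega_j)\,y_j(y_j-\mu).$$
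Using $|y_j(y_j-\mu)|\le3$, we obtain
$$\|y\|_2^2\le\mu h+\frac{3n}{100}+3\sum_j\omega_j\le2\eta^2+\frac{3n}{100}+\frac{3n}{80}\le\frac n{10}.\qquad∎$$

### 3.3 Lifted matrices and multipliers

Throughout this subsection, $y\in[-1,1]^n$ satisfies $\|y\|_2^2\le n/10$, and $v=v(y)$. The first lemma, proved in the appendix, supplies a lifted matrix with a prescribed null vector.

**Lemma 3.3.1.** *Suppose $\|g-e\|_\infty\le1/20$. There is $D\succeq0$ with $\mathrm{diag}(D)=v$, $Dg=0$, and $|D_{ij}|\le2v_iv_j/n$ for all $i\ne j$.*

The second lemma limits the multipliers available at $y$.

**Lemma 3.3.2.** *Let $2\le p<\infty$, $\theta=n^{-1/p}$, and $w\in W(p,[n])$. Then $1+w^Ty>0$. Moreover, the vector $u=w/(1+w^Ty)$ and the numbers $\lambda_j=|u_j|+u_jy_j\ge0$ satisfy*

1. $\sum_j\lambda_j\le1$;
2. $1-\lambda_j\ge(1-\theta^2)/8$ *for all $j$;*
3. $\|u\|_2\le8\theta/(1-\theta)$.

*Proof.* Positivity follows from $\|y\|_p^p\le\|y\|_2^2<n$. If $\|z\|_p^p\le n$, then $1+w^Tz\ge0$, which can be rewritten as
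$$u^T(y-z)\le1. \tag{9}$$
Taking $z_j=-\mathrm{sign}(u_j)$ for all $j$ gives part 1.

For part 2, let $z$ agree with $y$ except that $z_j=-\mathrm{sign}(u_j)\theta^{-1/2}$. Then $\|z\|_p^p\le n/10+\sqrt n\le n$, and (9) gives $\lambda_j+|u_j|(\theta^{-1/2}-1)\le1$. Since $|u_j|\ge\lambda_j/2$,
$$1-\lambda_j\ge\frac{1-\sqrt\theta}{1+\sqrt\theta}=\frac{1-\theta^2}{(1+\sqrt\theta)^2(1+\theta)}\ge\frac{1-\theta^2}8.$$

For part 3, let $R=(1-\theta)/(8\theta)$. We show in the appendix that
$$\|\xi\|_2\le R\quad\Longrightarrow\quad\|y+\xi\|_p^p\le n. \tag{10}$$
For $u\ne0$, taking $z=y-Ru/\|u\|_2$ in (9) gives $R\|u\|_2\le1$. ∎

### 3.4 Slow progress

Let $C_0=2\cdot10^8$. We have not tried to optimize this or any other constant.

**Proposition 3.4.1.** *Let $1\le p<\infty$ and $\Delta=C_0\kappa(n,p)/n$. If $0\le t\le L-\Delta$, then $H_t\subseteq M^+_{(p,[n])}(H_{t+\Delta})$.*

*Proof.* For $p<2$ the operator is weaker than for $p=2$, while $\kappa$ is the same. So assume $p\ge2$, and put $\theta=n^{-1/p}$ and $\kappa=-\log(1-\theta^2)\ge\theta^2$.

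The set $M^+(H_{t+\Delta})$ is convex and contains $H$. It therefore suffices to show that it contains each extreme point $y\notin H$ of $H_t$. By Lemma 3.2.1, $y\in S_t$ and the results of Section 3.3 apply. Set
$$g=\begin{cases}e&\text{if }\theta>1/200,\\ (h(y)+\eta^3)\,\nabla\Psi(y)&\text{if }\theta\le1/200.\end{cases}$$
In the second case, (8) gives
$$|g_j-1|=\frac{200}{n}\cdot\frac{(h(y)+\eta^3)|y_j|}{v_j+\eta}\le\frac{200\eta}{n}\le\frac1{20}.$$
Let $D$ be the matrix of Lemma 3.3.1. Given $w\in W(p,[n])$, define $u$ and $\lambda$ as in Lemma 3.3.2. By Proposition 2.2.1, we must show that $z:=y+Du$ lies in $H_{t+\Delta}$.

We first check that $z$ lies in the cube. Let $s\in\{\pm1\}$. The diagonal term of $Du$ satisfies
$$sv_ju_j=(1+sy_j)(su_j-u_jy_j)\ge-(1+sy_j)\lambda_j.$$
For the other terms, use $v_i|u_i|\le2\lambda_i$, $v_j\le2(1+sy_j)$, and part 1 of Lemma 3.3.2:
$$\Big|\sum_{i\ne j}D_{ji}u_i\Big|\le\frac{4v_j}{n}\sum_{i\ne j}\lambda_i\le\frac8n(1+sy_j)(1-\lambda_j).$$
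Together these give
$$1+sz_j\ge(1+sy_j)(1-\lambda_j)(1-8/n)\ge0. \tag{11}$$
So $z\in[-1,1]^n$. If $h(z)\le0$, then $z\in H$ and we are done. Otherwise it suffices to show $\Psi(z)\le\Psi(y)+\Delta$.

*Case 1: $\theta>1/200$.* Here $De=0$, so $h(z)=h(y)$. Multiplying the two instances of (11) gives
$$v_j(z)+\eta\ge(v_j+\eta)(1-\lambda_j)^2(1-8/n)^2.$$
Hence
$$\Psi(z)-\Psi(y)\le\frac{200}n\Big(-\sum_j\log(1-\lambda_j)-n\log(1-8/n)\Big).$$
At most one $\lambda_j$ exceeds $1/2$. By part 2 of Lemma 3.3.2, its term is at most $\kappa+\log8$. For all remaining terms, use $-\log(1-\tau)\le2\tau$ on $[0,1/2]$. Since $\kappa>1/40000$, we get
$$\Psi(z)-\Psi(y)\le\frac{200}n(\kappa+\log8+2+16)\le\frac{C_0\kappa}{n}.$$

*Case 2: $\theta\le1/200$.* Put $r_j=|u_j|+2\|u\|_1/n$. Then $|z_j-y_j|\le v_jr_j$. By part 3 of Lemma 3.3.2,
$$\|r\|_2\le3\|u\|_2\le27\theta<1/6.$$
We have $\ell_j(z)-\ell_j(y)=-\log(1-\tau_j)$, where
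$$\tau_j=\frac{2y_j(z_j-y_j)+(z_j-y_j)^2}{v_j+\eta},\qquad|\tau_j|\le3r_j\le\frac12.$$
Since $-\log(1-\tau)\le\tau+\tau^2$ for $|\tau|\le1/2$,
$$\ell_j(z)-\ell_j(y)\le\frac{2y_j(z_j-y_j)}{v_j+\eta}+10r_j^2.$$
The first term of $\Psi$ is concave, so it lies below its linearization at $y$. Using $D\nabla\Psi(y)=0$, we conclude that
$$\Psi(z)-\Psi(y)\le\nabla\Psi(y)^TDu+\frac{1000}{n}\|r\|_2^2\le\frac{729000\,\theta^2}{n}\le\frac{C_0\kappa}{n}.\qquad∎$$

## 4 Iterated Procedure and Rate of Convergence

Given a sequence $\{(p_k,\mathcal J^k)\}_{k\ge1}$, put $N^0(P)=P$ and $N^k(P)=N_{(p_k,\mathcal J^k)}(N^{k-1}(P))$. Define $N_+^k(P)$ in the same way from $N^+$. By monotonicity, $N_+^k(P)\subseteq N^k(P)$.

### 4.1 The upper bound

**Theorem 4.1.1.** *Let $P\subseteq[0,1]^n$ be compact and convex, and let $\{(p_i,\mathcal J^i)\}$ be arbitrary. Choose any $u^i\in W(p_i,\mathcal J^i)$ for $i\le k$, and put*
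$$\rho_j:=\prod_{i=1}^k\sqrt{1-(u_j^i)^2}.$$
*If $F\ne\emptyset$, then*
$$\mathrm{err}(N^k(P))\le\frac{n}{2\delta(P)}\sum_{j=1}^n\rho_j.$$
*If $F=\emptyset$, then $N^k(P)=\emptyset$ as soon as $\sum_j\rho_j<2\delta(P)$.*

*Proof.* Let $x\in N^k(P)$ and $y=2x-e$. Apply Proposition 3.1.1 to $y$ with $u=u^k$. Apply it next to each value of the resulting random vector with $u=u^{k-1}$, and so on. This yields a random vector $Z$ in $2P-e$ with $\mathbb EZ=y$ and $\mathbb E\sqrt{1-Z_j^2}\le\rho_j$.

Let $\xi=(Z+e)/2\in P$, and let $\bar\xi$ be a nearest 0-1 vector to $\xi$. Since $|\xi_j-\bar\xi_j|=(1-|Z_j|)/2\le\frac12\sqrt{1-Z_j^2}$,
$$\mathbb E\|\xi-\bar\xi\|_1\le\tfrac12\sum_j\rho_j.$$
Whenever $\bar\xi\notin F$, we have $\|\xi-\bar\xi\|_1\ge\delta(P)$. If $F=\emptyset$, this forces $\sum_j\rho_j\ge2\delta(P)$, which proves the last statement.

Otherwise fix $f\in F$. Let $\hat\xi=\bar\xi$ if $\bar\xi\in F$, and $\hat\xi=f$ if not. In both cases, $\|\xi-\hat\xi\|_1\le(n/\delta(P))\|\xi-\bar\xi\|_1$. Then $\mathbb E\hat\xi\in P^{01}$, and $\|x-\mathbb E\hat\xi\|_1\le\mathbb E\|\xi-\hat\xi\|_1$ gives the bound. ∎

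If $j\in\mathcal J^i$ and either $p_i=\infty$ or $|\mathcal J^i|=1$, we may take $u^i=e_j$, which makes $\rho_j=0$. This recovers the finite convergence theorems of Lovász and Schrijver (1991) and Balas et al. (1993). Two other choices give explicit rates.

**Corollary 4.1.1.** *Suppose $F\neq\emptyset$ and $n\ge2$.*

1. *If every index belongs to at least $\nu$ of the sets $\mathcal J^1,\dots,\mathcal J^k$, then for any $p_1,\dots,p_k$,*
$$\mathrm{err}(N^k(P))\le\frac{n^2}{2\delta(P)}\exp\left(-\frac{\nu}{2n^2}\right).$$
2. *If $p_i=p<\infty$ and $\mathcal J^i=[n]$ for all $i$, then*
$$\mathrm{err}(N^k(P))\le\frac{n^2}{2\delta(P)}\exp\left(-\frac{\kappa(n,p)}4\left\lfloor\frac kn\right\rfloor\right).$$

*Proof.* For part 1, let $u^i_j=1/|\mathcal J^i|$ for $j\in\mathcal J^i$. Then $\|u^i\|_q=|\mathcal J^i|^{-1/p}$ for every conjugate pair $(p,q)$, and $\rho_j\le(1-n^{-2})^{\nu/2}$.

For $p<2$, part 2 follows from part 1, because $\kappa(n,p)\le2/n$. For $p\ge2$, let $u^i$ run cyclically through the vectors $n^{-1/p}e_j$. Then $\rho_j\le\exp(-\kappa(n,p)\lfloor k/n\rfloor/2)$. ∎

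Letting $\nu\to\infty$ in part 1 gives the theorem of Burer and Chen; the case $F=\emptyset$ follows with the same $u^i$. Part 2 also gives an exact result for feasible programs with integer data and $c\neq0$. After $O\big(n+\frac n{\kappa(n,p)}\log(nA_{\max}\|c\|_\infty)\big)$ iterations, the error is below $1/\|c\|_\infty$. Rounding up the relaxation bound then gives the optimal value of (1).

### 4.2 The lower bound

Put $m=\lfloor n/2\rfloor$. Since $e^Tx\le m$ on $P_n^{01}$, the error of any relaxation of $P_n$ is at least $e^Tx-m$ for each of its points $x$. Let $C_1=9C_0$.

**Theorem 4.2.1.** *Let $n\ge16$, and suppose $p_i<\infty$ and $\mathcal J^i=[n]$ for all $i\le k$. Then*
$$\mathrm{err}(N_+^k(P_n))\ge\exp\left(-19-\frac{C_1}{n}\sum_{i=1}^k\kappa(n,p_i)\right).$$

*Proof.* Suppose first that $n$ is even. Put $\Delta_i=C_0\kappa(n,p_i)/n$, and use the sets of Section 3.2 with $L=6+\sum_{i\le k}\Delta_i$. We know that $H_L\subseteq2P_n-e$. By Proposition 3.4.1, monotonicity and induction on $i$,
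$$H_{L-\Delta_1-\dots-\Delta_i}\subseteq2N_+^i(P_n)-e.$$
So $H_6\subseteq2N^k_+(P_n)-e$. The point $y=\eta^3e/n$ has $h(y)=\eta^3$ and $\Psi(y)\le1$, so it lies in $H_6$. The corresponding $x\in N^k_+(P_n)$ satisfies
$$e^Tx-m=\frac{\eta^3}2\ge\exp\left(-19-\frac{3C_0}{n}\sum_i\kappa(n,p_i)\right).$$

If $n$ is odd, then $P_{n-1}\times\{0\}\subseteq P_n$, and both polytopes have the same $m$. By Lemma 2.2.1, the last bound holds with $n-1$ in place of $n$. It remains to check that $\kappa(n-1,p)/(n-1)\le3\kappa(n,p)/n$, and for this $\kappa(n-1,p)\le2\kappa(n,p)$ suffices. With $\tau=2/\max\{p,2\}\in(0,1]$, the latter inequality is equivalent to
$$\left(\frac n{n-1}\right)^\tau+n^{-\tau}\le2.$$
This holds at $\tau=0$ and $\tau=1$, and the left side is convex in $\tau$. ∎

For very large $p$ we also need a bound linear in $n$. The argument is the standard one for the Lovász-Schrijver operator (compare Goemans and Tunçel, 2001), and we include it for completeness.

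**Proposition 4.2.1.** *Let $n\ge4$. For any sequence $\{(p_i,[n])\}$, we have $\mathrm{err}(N_+^{m-1}(P_n))\ge1/2$.*

*Proof.* By monotonicity, assume all $p_i=\infty$. Say that $x\in[0,1]^n$ has *level $i$* if $e^Tx=m+1/2$, some $i$ of its coordinates are 0 or 1, and the other $n-i$ "free" coordinates are equal. We show by downward induction on $i\le m-1$ that level-$i$ points lie in $N_+^{m-1-i}(P_n)$. The case $i=m-1$ is trivial, and the case $i=0$ proves the proposition.

Let $x$ have level $i\le m-2$. Its free coordinates have sum between $1$ and $n-i-1$. Let $y=2x-e$, and let $\bar v$ be the common value of $v_j(y)$ on the free coordinates. Define
$$D=\frac{\bar v}{n-i-1}\big((n-i)I-ee^T\big)\succeq0$$
on the free block, and $D=0$ elsewhere. Because (7) is affine in $w$, it suffices to check $w=\pm e_j$.

For free $j$, the solution $z$ of (6) has $z_j=\pm1$. It has the same coordinate sum as $y$, and its other free coordinates are equal. So it corresponds to a level-$(i+1)$ point, which lies in $N_+^{m-2-i}(P_n)$. The point $x$ is a convex combination of two such points, so it also lies in that set. For the other $j$, we can therefore take $z=y$. ∎

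### 4.3 The worst-case number of iterations

Fix $p_i=p$ and $\mathcal J^i=[n]$ for all $i$. Let $K(n,p,\varepsilon)$ be the least $k$ such that $\mathrm{err}(N^k(P))\le\varepsilon$ for every compact convex $P\subseteq[0,1]^n$ with $F\ne\emptyset$ and $\delta(P)\ge\varepsilon$. Define $K^+(n,p,\varepsilon)$ likewise from $N_+^k$. We can now state the main result.

**Theorem 4.3.1.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for all $n\ge16$, $p\in[1,\infty]$ and $0<\varepsilon\le\min\{1/n,\varepsilon_0\}$,*
$$c_0\left(n+\frac{n}{\kappa(n,p)}\log\frac1\varepsilon\right)\le K^+(n,p,\varepsilon)\le K(n,p,\varepsilon)\le n+\frac{16n}{\kappa(n,p)}\log\frac1\varepsilon.$$
*The lower bound is attained by the single instance $P_n$.*

*Proof.* Write $\kappa=\kappa(n,p)$. If $p=\infty$, Theorem 4.1.1 gives $K\le n$. If $p<\infty$, note that $n^2/(2\delta(P)\varepsilon)\le\varepsilon^{-4}$. So part 2 of Corollary 4.1.1 gives $K\le n\lceil(16/\kappa)\log(1/\varepsilon)\rceil$.

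For the lower bound, take $\varepsilon_0=\exp(-38)$, and suppose $\mathrm{err}(N_+^k(P_n))\le\varepsilon$. Proposition 4.2.1 gives $k\ge m\ge n/3$. If $p<\infty$, Theorem 4.2.1 also gives
$$\frac{C_1\kappa k}{n}\ge\log\frac1\varepsilon-19\ge\frac12\log\frac1\varepsilon.$$
Averaging the two bounds on $k$ proves the claim with $c_0=1/(4C_1)$. ∎

The table in Section 1 follows from (2). For $p\le4\log n$, we have $\kappa=\Theta(n^{-2/\max\{p,2\}})$. For finite $p\ge4\log n$, we have $\kappa=\Theta(\log(p/\log n))$.

### 4.4 Counter-example for finite convergence

Theorem 4.2.1 rules out finite convergence for $n\ge16$. A direct calculation covers all $n\ge2$ and shows that the margin cannot be removed from the upper bound. For $0<\gamma<1$, let
$$T_\gamma:=\{x\in\Re^2:x\ge0,\ x_1+\gamma x_2\le1,\ \gamma x_1+x_2\le1\}.$$
Its vertices are $0$, $e_1$, $e_2$ and $e/(1+\gamma)$. The sets shrink as $\gamma$ grows, and
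$$\mathrm{err}(T_\gamma)=\frac{1-\gamma}{1+\gamma},\qquad\delta(T_\gamma)=\frac{2\gamma}{1+\gamma}\ge\gamma.$$

**Lemma 4.4.1.** *Let $p<\infty$, $0<\tau\le1/2$ and $\sigma>\gamma\tau$, and suppose $(1+2\sigma)^p+(1-2\tau)^p\le2$. Put*
$$\zeta=\frac{1-\tau+\sigma}{1-\gamma},\qquad\gamma'=\frac{\zeta+\tau}{\zeta+\sigma/\gamma}<1.$$
*Then $T_{\gamma'}\subseteq N^+_{(p,[2])}(T_\gamma)$.*

*Proof.* Let $\xi$ take the values $0,e_1,e_2,e$ with probabilities proportional to $\tau,\zeta,\zeta,\sigma/\gamma$. Put $x=\mathbb E\xi=e/(1+\gamma')$ and $X=\mathbb E\xi\xi^T$. Then $\mathrm{diag}(X)=x$ and $X-xx^T\succeq0$. For a constraint with slack function $s$, condition (4) reads
$$\|\mathbb E[s(\xi)(2\xi-e)]\|_p\le2^{1/p}\,\mathbb E\,s(\xi).$$
For $s(x)=x_j$, this is the triangle inequality. For $s(x)=1-x_1-\gamma x_2$, the four weights multiplied by the values of $s$ are $\tau$, $0$, $1-\tau+\sigma$ and $-\sigma$, which sum to 1. The condition becomes $\|(-1-2\sigma,\,1-2\tau)\|_p\le2^{1/p}$, which is our hypothesis. The last constraint is symmetric to this one. So all four vertices of $T_{\gamma'}$ lie in $N^+_{(p,[2])}(T_\gamma)$. ∎

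**Theorem 4.4.1.** *Suppose all variables are lifted at every iteration.*

1. *If $n\ge2$ and all $p_i$ are finite, then $N_+^k(P_n)\ne P_n^{01}$ for every $k$.*
2. *If $p_i=p<\infty$ for all $i$ and $\gamma=\frac12\big((2^{1/p}-1)/6\big)^k$, then $\mathrm{err}(N_+^k(T_\gamma))\ge1/3$.*

*Proof.* For part 1, let $\gamma<1$ and put $\sigma=(1+\gamma)\tau/2$. The function $(1+2\sigma)^p+(1-2\tau)^p$ equals 2 at $\tau=0$ and has derivative $p(\gamma-1)<0$ there. So Lemma 4.4.1 applies for small $\tau$. By induction, every $N_+^k(T_{1/3})$ contains some $T_{\gamma'}$ with $\gamma'<1$, and hence a point with $x_1+x_2>1$.

Now fix $m-1$ coordinates of $P_n$ to 1 and $n-m-1$ others to 0. The resulting face is $\{x\in[0,1]^2:x_1+x_2\le3/2\}$, which contains $T_{1/3}$. By Lemma 2.2.1, $N_+^k(P_n)$ contains a point with $e^Tx>m$.

For part 2, take $\tau=1/2$ and $\sigma=(2^{1/p}-1)/2\le1/2$. Whenever $\gamma\le\sigma/6$, Lemma 4.4.1 applies with $\zeta\le2$ and $\gamma'\le3\gamma/\sigma$. Starting from $\gamma=\frac12(\sigma/3)^k$, we obtain $T_{1/2}\subseteq N_+^k(T_\gamma)$. ∎

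Thus, for each fixed finite $p$, reaching even a constant accuracy can take $\Omega(\log(1/\delta(P)))$ iterations in the plane.

## 5 Conclusions

We have replaced the asymptotic convergence theorem for the $p$-cone procedure by an explicit geometric bound. When all variables are lifted, and in the range of Theorem 4.3.1, the resulting iteration count is optimal up to an absolute factor. In that range, the worst-case order is the same for all $p\in[1,2]$, improves with $p$ beyond 2, and is unchanged by semidefiniteness. Burer and Chen showed that $p=2$ saves a factor $\sqrt n$ over $p=\infty$ in the interior-point iteration bound for one relaxation. Our result shows the other side of this trade: the worst-case number of relaxations grows by a factor of order $n\log(1/\varepsilon)$.

Our bounds count applications of the operator, not arithmetic operations. We have not determined the sharp constants, the exact order for $\varepsilon>1/n$, or the worst case for sequences that lift proper subsets of the variables.

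## References

E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory*, 55(7):3051–3073, 2009.

E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Math. Program.*, 58:295–324, 1993.

K. R. W. Brewer. A model of systematic sampling with unequal probabilities. *Austral. J. Statist.*, 5:5–13, 1963.

S. Burer and J. Chen. A p-cone sequential relaxation procedure for 0-1 integer programs. *Optim. Methods Softw.*, 24(4-5):523–548, 2009. Manuscript version revised June 4, 2008.

E. Chattopadhyay, P. Hatami, K. Hosseini, and S. Lovett. Pseudorandom generators from polarizing random walks. *Theory Comput.*, 15(10):1–26, 2019.

W. Cook and S. Dash. On the matrix-cut rank of polyhedra. *Math. Oper. Res.*, 26(1):19–30, 2001.

J. Durbin. Design of multi-stage surveys for the estimation of sampling errors. *Appl. Statist.*, 16:152–164, 1967.

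M. X. Goemans and L. Tunçel. When does the positive semidefiniteness constraint help in lifting procedures? *Math. Oper. Res.*, 26(4):796–815, 2001.

D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10(2):139–154, 2001.

M. Kojima and A. Takeda. Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res.*, 26(3):519–542, 2001.

M. Kojima and L. Tunçel. Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim.*, 10(3):750–778, 2000.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1:166–190, 1991.

## Appendix

Recall that $n\ge16$, $y\in[-1,1]^n$ and $\|y\|_2^2\le n/10$.

*Proof of Lemma 3.3.1.* Put $\phi_j=g_j^2v_j$ and $\Phi=\sum_j\phi_j$. Then $\Phi\ge0.95^2\cdot0.9n\ge0.81n$, and $2\phi_j\le2\cdot1.05^2\le0.14n$. Hence
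$$0<f_j:=\frac1{\Phi-2\phi_j}\le\frac1{0.67n},\qquad\Sigma:=\sum_j\phi_jf_j\ge1.$$
Following Brewer (1963) and Durbin (1967), define for $i\ne j$
$$\pi_{ij}=\frac{\phi_i\phi_j(f_i+f_j)}{1+\Sigma}\ge0.$$
We have
$$\sum_{j\ne i}\phi_j(f_i+f_j)=(\Phi-\phi_i)f_i+\Sigma-\phi_if_i=1+\Sigma,$$
so $\sum_{j\ne i}\pi_{ij}=\phi_i$. Now let
$$D=\sum_{i<j}\pi_{ij}\left(\frac{e_i}{g_i}-\frac{e_j}{g_j}\right)\left(\frac{e_i}{g_i}-\frac{e_j}{g_j}\right)^T.$$
Then $D\succeq0$, $Dg=0$ and $D_{ii}=\phi_i/g_i^2=v_i$. For $i\ne j$,
$$|D_{ij}|=\frac{\pi_{ij}}{g_ig_j}\le\frac{1.05^2\,v_iv_j}{0.67n}\le\frac{2v_iv_j}{n}.\qquad∎$$

*Proof of (10).* Here $2\le p<\infty$ and $R=(n^{1/p}-1)/8$. Since $p(n^{1/p}-1)$ decreases in $p$, we have $pR\le\sqrt n/4$. By convexity,
$$(1+R)^p=\left(\tfrac78+\tfrac18n^{1/p}\right)^p\le\tfrac78+\tfrac n8\le0.18n.$$
Let $\|\xi\|_2\le R$. If $|\xi_j|\le1/p$, then
$$|y_j+\xi_j|^p\le(1+1/p)^{p-2}(y_j+\xi_j)^2\le6y_j^2+6\xi_j^2.$$
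Otherwise $1/p<|\xi_j|\le R$. The derivative of $(1+t)^p/t^2$ has the sign of $(p-2)t-2$, so the maximum of this function on $[1/p,R]$ is attained at an endpoint. Thus
$$|y_j+\xi_j|^p\le(1+|\xi_j|)^p\le\xi_j^2\left(3p^2+\frac{(1+R)^p}{R^2}\right).$$
Summing over $j$ and using $6\le3p^2$, we obtain
$$\|y+\xi\|_p^p\le6\|y\|_2^2+3p^2R^2+(1+R)^p\le(0.6+0.1875+0.18)\,n<n.\qquad∎$$
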